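\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{A Sharp Threshold for Learning General Energy Functions\\ with Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for learning high-dimensional continuous graphical models usually require a parametric energy, interactions of low order, or a sparse graph. We determine when all three can be dropped. Consider smooth densities on $\R^n$, with light tails, in which the mixed derivatives of order $r$ of each local score have total size at most $Ba_1\cdots a_r$, for a nondecreasing sequence $(a_r)$. This is a nonparametric form of the usual local $\ell_1$ bound. If $\sum_r 1/(ra_r)$ diverges, score matching learns the local scores and the graph to any fixed accuracy from $O(\log n)$ samples, in polynomial time and at any temperature. If the series converges, then at low temperature every estimator needs $e^{\Omega(n)}$ samples. The boundary of learnability is therefore the Denjoy--Carleman criterion for quasi-analyticity. We also show that the dependence on the accuracy is polynomial exactly when $(a_r)$ is bounded, a case that includes polynomial energies, models with arbitrarily many hidden units, and neural network energies of arbitrary width.
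\end{abstract}

\section{Introduction}

Many distributions in statistical physics and machine learning are specified by an energy function,
\[p(x)=\frac{\exp(-E(x))}{Z},\qquad x\in\R^n.\]
The constant $Z$ is usually out of reach, and so is the likelihood. Score matching \citep{hyvarinen} avoids $Z$ by fitting the \emph{local scores} $s_i=\partial_i\log p$. When the hypothesis is linear in its parameters, this fit is a quadratic program.

For polynomial energies, \citet{pabbaraju} bounded the asymptotic error of score matching, using the framework of \citet{koehler}. \citet{smedira} then gave finite sample bounds, polynomial in $n$, under an $\ell_1$ bound on the coefficients attached to each variable. They asked for information-theoretic lower bounds, and for an analysis of energies that are not polynomials. Behind both requests lies a basic question: \emph{which energies can be learned in high dimension at all?} For spin systems with interactions of bounded order, a local $\ell_1$ bound is enough to learn from $O(\log n)$ samples at any temperature. However, integrating out hidden variables, or using a neural network as the energy, creates interactions of every order. It was not known how much of this can be tolerated.

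In this work, we answer the question for classes of energies defined by local bounds on their derivatives. We assume no parametric form and no bound on the support, the degree of the graph or the interaction order. Apart from a tail condition, the only assumption, in its simplest version, is that
\begin{equation}\label{eq:intro}
\sum_{|T|=r}\ \sup_x\Big|\Big(\prod_{j\in T}\partial_j\Big)s_i(x)\Big|\le B\,a_1a_2\cdots a_r\qquad\text{for all $i$ and $r$.}
\end{equation}
The left side is the total influence that groups of $r$ variables have on variable $i$. We prove that, once $B$, $a_1$ and the tail scale exceed an absolute constant, the number of samples needed to learn the scores and the graph to a small fixed accuracy is
\[\Theta(\log n)\quad\text{if }\sum_r\frac1{ra_r}=\infty,\qquad\qquad e^{\Theta(n)}\quad\text{if }\sum_r\frac1{ra_r}<\infty.\]
Nothing in between occurs. Influences may grow like $(\log r)^r$, but not like $(\log r)^{1.01r}$. A single score matching estimator, which does not need to know the class, attains the logarithmic rate whenever it is attainable.

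The difficulty in the upper bound is that the expansion of $s_i$ by interaction order can have terms that grow exponentially or faster, so it cannot be truncated. We instead keep each coordinate with probability $t$ and set it to zero otherwise. The derivatives of the averaged score at $t=0$ are sums of low-order interactions, and its value at $t=1$ is the score. Condition \eqref{eq:intro} bounds all derivatives in $t$ independently of $n$, so learning reduces to continuing a function of one variable from $0$ to $1$. The divergence of the series is exactly what makes this possible. For the lower bound, a low-density parity-check code produces exponentially many well separated modes. When continuation fails, an edge can be given an independent sign in each mode, and it stays invisible until some mode is sampled twice.

\subsection{Further related work}

\paragraph{Discrete models of bounded width}
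Ising models of bounded degree, and Markov random fields of bounded order and $\ell_1$ width, can be learned from $O(\log n)$ samples without correlation decay \citep{bresler,vuffray16,klivans,vuffray20}. The closest antecedent of our upper bound is due to \citet{goel}. They learn binary restricted Boltzmann machines with $\ell_1$-bounded weights by approximating the conditional laws with low-degree polynomials. Their approximation uses the explicit form of that model, whereas ours uses only bounds such as \eqref{eq:intro}.

\paragraph{Continuous and nonparametric models}
\citet{shah} treat parametric pairwise models with bounded support. Regularized score matching recovers pairwise models under incoherence-type conditions \citep{sun,lin}, and \citet{sriperumbudur} study kernel exponential families in fixed dimension. Other nonparametric guarantees restrict the model to Gaussian copulas or forest-like graphs \citep{lafferty,gao}. Our measure of edge strength is the Hessian score of \citet{baptista}. A recent preprint \citep{scorehard} proves worst-case lower bounds for score learning that are attained by strongly log-concave laws. Under our local bounds such laws are always easy (Proposition~\ref{prop:logconcave}), so the obstruction found here is a different one.

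\paragraph{Quasi-analytic functions}
Let $(D_r)$ be log-convex. The Denjoy--Carleman theorem says that functions with $|G^{(r)}|\le C^{r+1}D_r$ are determined by their derivatives at one point if and only if $\sum_r D_{r-1}/D_r=\infty$ \citep[Section~1.3]{hormander}. Our two lemmas in one variable are quantitative forms of its two halves. Lemma~\ref{lem:extrapolate} follows the argument of \citet{bang}, and Lemma~\ref{lem:cutoff} adapts the classical construction by repeated convolution. Our effective order is a variant of the Bang degree of \citet{nazarov}. Repeated convolution has also been used to prove the curse of dimensionality for integration \citep{hinrichs}. In learning theory, \citet{koehlerwu} use a quantitative Denjoy--Carleman theorem under a condition on the moments of a measure.

\paragraph{Other borrowed tools}
Extrapolating in an auxiliary parameter is in the spirit of the interpolation method of \citet{barvinok}. Our basis is a continuous version of the one in the highly adaptive lasso \citep{benkeser}. The expansion of random parity checks is standard \citep{gallager,sipser}, as is the resulting clustering of approximate codewords (see, e.g., \citealp{anshu}). Fact~\ref{fact:tail} is a superstability estimate in the sense of \citet{ruelle}. We prove the versions that we need.

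\section{Problem Formulation and Main Results}\label{sec:setup}

We first describe the models, the learning task and the estimator, and then state the results.

\subsection{General Energy Functions}

Let $p$ be a smooth positive density on $\R^n$, with $n\ge2$, and let $s_i=\partial_i\log p$. For $T\subseteq[n]$ write $\partial_T=\prod_{j\in T}\partial_j$. We write $|x|=(|x_1|,\dots,|x_n|)$, and $\|\cdot\|_q$ denotes the norm of $L^q(p)$. Fix numbers $B,C_t\ge1$, an integer $d\ge1$, and a sequence $1\le a_1\le a_2\le\cdots$. Put
\[I_0=1,\qquad I_r=a_1\cdots a_r.\]
Our first condition is \eqref{eq:intro}, relaxed to allow polynomial growth in $x$.

\begin{condition}[Influence]\label{cond:influence}
For every $i\in[n]$ and $T\subseteq[n]$ there is a polynomial $A_{i,T}$ of degree at most $d$, with nonnegative coefficients, such that $|\partial_Ts_i(x)|\le A_{i,T}(|x|)$ for all $x$, and
\[\sum_{|T|=r}A_{i,T}(\one)\le BI_r\qquad\text{for all }r\ge0.\]
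\end{condition}

Here $\one=(1,\dots,1)$, and $T$ may contain $i$. The energy is never differentiated more than twice in the same variable. The condition therefore restricts many-body effects, and asks for little smoothness in any one coordinate.

\begin{condition}[Tails]\label{cond:tail}
For every $T\subseteq[n]$, $\ \E_p\exp\big(\sum_{j\in T}|x_j|/C_t\big)\le2^{|T|}$.
\end{condition}

Let $\cE_n$ be the class of densities that satisfy both conditions. The next two facts, proved in Appendices~\ref{app:tail} and~\ref{app:examples}, show that standard models belong to $\cE_n$ with parameters independent of $n$. A polynomial $\sum_k\theta_kx^k$ has \emph{width} at most $B$ if $\sum_{k:k_i>0}|\theta_k|\le B$ for every $i$.

\begin{fact}\label{fact:tail}
Let $d$ be even and $p\propto\exp(-\sum_ix_i^d+P+F)$, where $P$ is a polynomial of degree less than $d$ and width at most $B$, and $|\partial_iF|\le B$ everywhere for all $i$. Then Condition~\ref{cond:tail} holds with $C_t=24d^2B$.
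\end{fact}

\begin{fact}\label{fact:examples}
Condition~\ref{cond:influence} holds with a constant sequence $(a_r)$ if $\log p$ is a sum of a bounded number of terms of the following kinds:
\begin{enumerate}
\item[(i)] a polynomial of bounded degree and width;
\item[(ii)] $\sum_u\log\cosh((Wx+b)_u)$, which results from summing out a layer of hidden spins;
\item[(iii)] the sum of the outputs of a $\tanh$ network of bounded depth.
\end{enumerate}
In (ii) and (iii), every row and column of every weight matrix must have bounded $\ell_1$ norm. The biases and the number of hidden units are arbitrary, and the first derivatives of these two kinds of terms are bounded, as Fact~\ref{fact:tail} requires.
\end{fact}

\subsection{The Structure Graph of a General Model}

Distinct variables $x_i$ and $x_j$ are independent given the others exactly when $\partial_i\partial_j\log p\equiv0$. The \emph{graph} of $p$ consists of the remaining pairs, and the \emph{strength} of a pair is
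\[\Omega_{ij}=\|\partial_i\partial_j\log p\|_2.\]
An estimator \emph{$\eps$-learns} $p$ if it returns functions $\hat s_1,\dots,\hat s_n$ and a graph $\hat{\mathcal S}$ that meet two goals.
\begin{enumerate}
\item \emph{Scores:} $\|\hat s_i-s_i\|_2\le\eps$ for every $i$.
\item \emph{Structure:} $\hat{\mathcal S}$ contains every pair with $\Omega_{ij}\ge\eps$ and no pair with $\Omega_{ij}=0$.
\end{enumerate}
In particular, the graph is recovered exactly if all its edges have strength at least $\eps$. Let $M^*(n,\eps)$ be the least $M\ge1$ for which some estimator, given $M$ independent samples, $\eps$-learns every $p\in\cE_n$ with probability at least $2/3$.

\subsection{Score Matching}

Fix a mesh $0<h\le1$. For $b\in\Z$, define the cell $Q_b=[bh,(b+1)h]$ and the \emph{ramp}
\[\psi_b(y)=\frac1h\int_0^y\one\{u\in Q_b\}\,du.\]
Our basis functions are the products $\psi_{T,b}(x)=\prod_{j\in T}\psi_{b_j}(x_j)$, for $T\subseteq[n]$ and $b\in\Z^T$. They satisfy $|\psi_{T,b}|\le1$ and $|\partial_i\psi_{T,b}|\le1/h$. We call $Q_b=\prod_{j\in T}Q_{b_j}$ the box of $\psi_{T,b}$. A \emph{dictionary} $\cD$ is a finite set of basis functions with a common mesh, and $\cD(\Lambda)$ is the set of their linear combinations whose coefficients have $\ell_1$ norm at most $\Lambda$. The local score matching loss of a function $g$ on samples $x^{(1)},\dots,x^{(M)}$ is
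\[\hat\cL_i(g)=\frac1M\sum_{l=1}^M\Big(\partial_ig(x^{(l)})+\frac12g(x^{(l)})^2\Big).\]
Algorithm~\ref{alg} minimizes this loss, and reports an edge when withholding a variable makes the minimum worse. It solves $n^2$ convex quadratic programs. We say that it runs \emph{at level $K$} when $h=e^{-K}$, $\Lambda=e^{8K}$, and $\cD$ consists of all $\psi_{T,b}$ with $|T|<K$ and $Q_b\subseteq[-K^2,K^2]^T$.

\begin{algorithm}[t]
\caption{Score Matching for General Energies}\label{alg}
\begin{algorithmic}[1]
\REQUIRE samples, a dictionary $\cD$, a radius $\Lambda$, an accuracy $\eps$
\STATE $\hat{\mathcal S}\gets\emptyset$
\FOR{$i\in[n]$}
\STATE $\hat s_i\gets$ a minimizer of $\hat\cL_i$ over $\cD(\Lambda)$
\FOR{$j\ne i$}
\STATE $\hat s_{i,j}\gets$ a minimizer of $\hat\cL_i$ over $\cD(\Lambda)$, using only the $\psi_{T,b}$ with $j\notin T$
\STATE add $\{i,j\}$ to $\hat{\mathcal S}$ if $\hat\cL_i(\hat s_{i,j})-\hat\cL_i(\hat s_i)>\eps^6$
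\ENDFOR
\ENDFOR
\RETURN $\hat s_1,\dots,\hat s_n$ and $\hat{\mathcal S}$
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

Our main theorem locates the boundary of learnability. It is proved in Section~\ref{sec:threshold}.

\begin{theorem}[Learnability Threshold]\label{thm:main}
There is an absolute constant $C_0$ such that the following holds whenever $B,C_t,a_1\ge C_0$. For every sufficiently small fixed $\eps$, as $n\to\infty$,
\[M^*(n,\eps)=\begin{cases}\Theta(\log n)&\text{if }\sum_r1/(ra_r)=\infty,\\[2pt] e^{\Theta(n)}&\text{if }\sum_r1/(ra_r)<\infty.\end{cases}\]
In the first case Algorithm~\ref{alg} attains the rate in time polynomial in $n$. Moreover, a bound $M^*(n,\eps)\le\mathrm{poly}(1/\eps)\log n$ holds for all $n$ and all small $\eps$ if and only if $(a_r)$ is bounded.
\end{theorem}

Theorem~\ref{thm:main} rests on two finite sample bounds that are governed by the same quantity. For $\ell>0$ and $0<\eps<1$, define the \emph{effective order}
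\[K_\ell(\eps)=\min\Big\{K:\sum_{\lceil\log(1/\eps)\rceil<r\le K}\frac1{ra_r}\ge\ell\Big\},\]
with $K_\ell(\eps)=\infty$ if there is no such $K$. Comparison with the harmonic series gives, for $k=\lceil\log(1/\eps)\rceil$,
\begin{equation}\label{eq:Kbounds}
k\,e^{\ell a_k}\le K_\ell(\eps)\le(k+1)\,e^{\ell\sup_ra_r}.
\end{equation}
We also put $\Gamma=B(5dC_t)^d$ and $\eps_0=1/(4\Gamma^2a_1a_2)$.

\begin{theorem}[Recovery of Scores and Structure]\label{thm:upper}
Let $p\in\cE_n$, $\eps\le\eps_0$ and $0<\delta<1$, and let $K\ge K_{24C_t}(\eps)$ be an integer. If
\[M\ge e^{34K}\log(n/\delta),\]
then Algorithm~\ref{alg} at level $K$ $\eps$-learns $p$ with probability at least $1-\delta$. Its running time is polynomial in $M$ and $n^Ke^{K^2}$.
\end{theorem}

This theorem, proved in Section~\ref{sec:upper}, holds for all values of the parameters. One can always take the largest $K$ that the sample size permits, so the estimator needs no knowledge of $B$, $C_t$, $d$ or $(a_r)$. The converse is proved in Section~\ref{sec:lower}.

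\begin{theorem}[Information-Theoretic Lower Bound]\label{thm:lower}
There are absolute constants $c,\ell_0,C_0>0$ such that, if $B,C_t,a_1\ge C_0$ and $\eps\le c$, then
\[M^*(n,\eps)\ge c\,\max\Big\{\exp\big(c\min\{n,K_{\ell_0}(\eps)\}\big),\ \frac{\log n}{\eps^2}\Big\}.\]
The same bound holds if only the scores, or only the structure, are required.
\end{theorem}

For example, fix $B,C_t\ge C_0$ and $d$, and take $L$ large, then $\eps$ small, then $n$ large. Up to a factor $\log n$, these results give the following sample complexities.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccc}
$a_r$ & $L$ & $L\log(r+2)$ & $L\log^{1.01}(r+2)$\\ \hline
$M^*(n,\eps)$ & $(1/\eps)^{e^{\Theta(L)}}$ & $\exp\big((\log(1/\eps))^{e^{\Theta(L)}}\big)$ & $e^{\Theta(n)}$
\end{tabular}
\end{center}
We have not optimized constants, and the two theorems use different values of $\ell$. This affects the exponents in the table, but not the threshold.

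The hard models of Theorem~\ref{thm:lower} have many modes. Our last result shows that the exponential regime disappears for strongly convex energies.

\begin{proposition}[Strongly Log-Concave Models]\label{prop:logconcave}
Fix $\gamma>0$ and $\eps\le\eps_0$. For every sequence $(a_r)$, the densities in $\cE_n$ with $-\nabla^2\log p\succeq\gamma\,\mathrm{Id}$ can be $\eps$-learned by Algorithm~\ref{alg} from $O(\log n)$ samples.
\end{proposition}

\section{Loss Analysis}\label{sec:loss}

Here we reduce both learning goals to a question of approximation. Write $X_j=|x_j|+1$ and $\kappa=8C_t$. We will use two moment bounds:
\begin{equation}\label{eq:moments}
\sum_{|T|=r}\|A_{i,T}(X)\|_4\le\Gamma I_r,\qquad\qquad\Big\|\prod_{j\in T}X_je^{X_j/\kappa}\Big\|_4\le\kappa^{|T|}.
\end{equation}
For the first, Condition~\ref{cond:tail} gives $\E|x_j|^q\le2\,q!\,C_t^q\le(qC_t)^q$ for integers $q\ge2$. Hence $\|X_j\|_{4d}\le5dC_t$, and H\"older's inequality bounds the $L^4$ norm of every monomial in $X$ of degree at most $d$ by $(5dC_t)^d$. For the second, the inequality $y\le e^{y-1}$ gives $(X_je^{X_j/\kappa})^4\le\kappa^4e^{|x_j|/C_t-3}$, and we apply Condition~\ref{cond:tail} again.

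If $u$ is locally Lipschitz and $u$, $\partial_ju$ and $us_j$ lie in $L^1(p)$, then $up$ and $\partial_j(up)$ are integrable, so
\begin{equation}\label{eq:ibp}
\E[\partial_ju+us_j]=0.
\end{equation}
In particular, for $g\in\cD(\Lambda)$ the expected loss is
\begin{equation}\label{eq:excess}
\cL_i(g):=\E\hat\cL_i(g)=\cL_i^*+\tfrac12\|g-s_i\|_2^2,\qquad\cL_i^*=-\tfrac12\|s_i\|_2^2.
\end{equation}
The next lemma shows that ignoring a strong edge has a definite cost.

\begin{lemma}\label{lem:edge}
Let $j\ne i$, and let $g$ be bounded, Lipschitz and independent of $x_j$. Then $\|g-s_i\|_2\ge2\eps_0\Omega_{ij}^2$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:ibp} to $u=(s_i-g)\partial_js_i$. Since $\partial_j^2s_i=\partial_{\{i,j\}}s_j$, all terms are integrable by \eqref{eq:moments}, and
\[\Omega_{ij}^2=-\E\big[(s_i-g)(\partial_{\{i,j\}}s_j+s_j\partial_js_i)\big]\le\|s_i-g\|_2\,(\Gamma a_1a_2+\Gamma^2a_1)\le\frac{\|s_i-g\|_2}{2\eps_0}.\qedhere\]
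\end{proof}

Call $(\cD,\Lambda)$ \emph{adequate} for $p$ if for every $i$ there is a $g_i\in\cD(\Lambda)$ with $\|g_i-s_i\|_2\le\eps^3/4$, whose basis functions involve only variables on which $s_i$ depends.

\begin{lemma}\label{lem:main}
Let $p\in\cE_n$ and $\eps\le\eps_0$, and let $(\cD,\Lambda)$ be adequate for $p$. Algorithm~\ref{alg} $\eps$-learns $p$ with probability at least $1-\delta$ when
\[M\ge512\,(\Lambda^2+\Lambda/h)^2\,\eps^{-12}\log(4n|\cD|^2/\delta).\]
\end{lemma}
\begin{proof}
Let $u=\eps^6/16$. The functions $\psi\psi'$ and $h\,\partial_i\psi$, for $\psi,\psi'\in\cD$ and $i\in[n]$, take values in $[-1,1]$, and there are at most $2n|\cD|^2$ of them. By Hoeffding's inequality, with probability at least $1-\delta$ all their empirical means are accurate to within $u/(\Lambda^2+\Lambda/h)$. On this event $|\hat\cL_i-\cL_i|\le u$ on $\cD(\Lambda)$ for every $i$.

Comparing $\hat s_i$ with $g_i$ and using \eqref{eq:excess}, we get
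\[-u\le\hat\cL_i(\hat s_i)-\cL_i^*\le\eps^6/32+u\le2u.\]
Therefore $\frac12\|\hat s_i-s_i\|_2^2\le3u$, which meets the first goal. If $\Omega_{ij}=0$, then $g_i$ is feasible for the problem that defines $\hat s_{i,j}$. Hence $\hat\cL_i(\hat s_{i,j})-\hat\cL_i(\hat s_i)\le3u<\eps^6$. If $\Omega_{ij}\ge\eps$, then Lemma~\ref{lem:edge} gives $\|\hat s_{i,j}-s_i\|_2\ge2\eps^3$, so the same difference is at least $2\eps^6-3u>\eps^6$.
\end{proof}

The conclusion is unchanged if each program is solved only to additive error $u$, so standard convex optimization gives a running time polynomial in $M$, $n$ and $|\cD|$.

\section{Recovery of Scores and Structure}\label{sec:upper}

We now prove Theorem~\ref{thm:upper} by showing that level $K$ is adequate. Fix $i$, and write $f=s_i$ and $A_T=A_{i,T}$.

\subsection{Rounding and Random Deletion}

For $b\in\Z^T$, let $f_{T,b}$ be the mixed difference of $f$ over the corners of $Q_b$, with the coordinates outside $T$ set to zero. Thus $f_\emptyset=f(0)$ and
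\begin{equation}\label{eq:coef}
f_{T,b}=\int_{Q_b}\partial_Tf(y_T,0)\,dy_T.
\end{equation}
At a grid point $z\in h\Z^n$, the ramp $\psi_{b_j}(z_j)$ equals the sign of $z_j$ if $Q_{b_j}$ lies between $0$ and $z_j$, and is zero otherwise. Telescoping in each coordinate gives
\begin{equation}\label{eq:expand}
\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(z_U,0)=\sum_{b}f_{T,b}\,\psi_{T,b}(z),\qquad\text{and so}\qquad f(z)=\sum_{T,b}f_{T,b}\,\psi_{T,b}(z).
\end{equation}
These two identities hold for any function on the grid.

Given $x$, let $z$ be its \emph{random rounding}: the $z_j$ are independent, and $z_j$ is an endpoint of a cell containing $x_j$, with mean $x_j$. Then $|z_j|\le X_j$. Since ramps are affine on cells, $\E_z\psi_{T,b}(z)=\psi_{T,b}(x)$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $t$, and define
\[G(t)(x)=\E_{z,\xi}\,f(\xi_1z_1,\dots,\xi_nz_n),\qquad0\le t\le1.\]
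This is a polynomial in $t$ with coefficients in $L^2(p)$. Put $\mu_r=\kappa ra_r$ and $D_r=\mu_1\cdots\mu_r=r!\,\kappa^rI_r$, with $D_0=1$.

\begin{lemma}\label{lem:path}
We have $\|G(1)-f\|_2\le\Gamma a_1h$. For all $r\ge0$ and $t\in[0,1]$,
\[\|G^{(r)}(t)\|_2\le\Gamma D_r,\qquad\qquad G^{(r)}(0)=r!\sum_{|T|=r}\sum_bf_{T,b}\,\psi_{T,b}.\]
\end{lemma}
\begin{proof}
The first claim follows from $|f(z)-f(x)|\le h\sum_jA_{\{j\}}(X)$ and \eqref{eq:moments}. If each $\xi_j$ had its own mean $t_j$, the expectation would be affine in each $t_j$. The chain rule therefore gives
\[G^{(r)}(t)=r!\sum_{|T|=r}\E_{z,\xi}\,\Delta_T,\]
where $\Delta_T$ is the mixed difference of $f(\xi_1z_1,\dots,\xi_nz_n)$ in the bits $(\xi_j)_{j\in T}$. At $t=0$ all other bits vanish, and \eqref{eq:expand} gives the stated formula. For any $t$, the difference $\Delta_T$ is, up to sign, the integral of $\partial_Tf$ over a box with sides $|z_j|$, $j\in T$. Every point $y$ of that box has $|y|\le X$ coordinatewise. Hence $|\Delta_T|\le A_T(X)\prod_{j\in T}X_j$, and the norm bound follows from \eqref{eq:moments} and the Cauchy--Schwarz inequality.
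\end{proof}

Each coordinate occurs at most once in the product $\prod_{j\in T}X_j$. This is why unbounded support costs only a factor $\kappa^r$, which does not affect the divergence of $\sum_r1/\mu_r$.

\subsection{Extrapolation from Low Orders}

The Taylor terms of $G$ at $0$ can be very large at $t=1$. We reach $t=1$ in many short steps instead, and give up one derivative at each step.

\begin{lemma}\label{lem:extrapolate}
Let $1\le k<K$ satisfy $\sum_{q=k+1}^K1/\mu_q\ge e$. There are weights $\omega_0,\dots,\omega_{K-1}\ge0$ with $\sum_r\omega_rD_r\le e^K$ and the following property. If $H$ is a smooth function from $[0,1]$ to a Banach space and $\|H^{(r)}(t)\|\le D_r$ for all $r$ and $t$, then
\[\Big\|H(1)-\sum_{r<K}\omega_rH^{(r)}(0)\Big\|\le e^{-k}.\]
\end{lemma}
\begin{proof}
Choose steps $0\le\tau_q\le1/(e\mu_q)$, for $k<q\le K$, that sum to $1$. Let $t_K=0$ and $t_{q-1}=t_q+\tau_q$, so that $t_k=1$. Start from $v^K_r=H^{(r)}(0)$ for $r<K$, and for $q=K,\dots,k+1$ set
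\[v^{q-1}_r=\sum_{j=0}^{q-1-r}v^q_{r+j}\frac{\tau_q^j}{j!},\qquad0\le r<q-1.\]
We claim that $\|v_r^q-H^{(r)}(t_q)\|\le e^{r-q}D_r$ for $r<q$. This is clear for $q=K$. Suppose that it holds for $q$. Since $(\mu_r)$ is nondecreasing, $D_{r+j}\le D_r\mu_q^j$ whenever $r+j\le q$. Taylor's theorem for $H^{(r)}$ gives
\[\|v_r^{q-1}-H^{(r)}(t_{q-1})\|\le\sum_{j=0}^{q-r}e^{r+j-q}D_{r+j}\frac{\tau_q^j}{j!}\le e^{r-q}D_r\exp(e\mu_q\tau_q)\le e^{r-(q-1)}D_r,\]
where the term $j=q-r$ accounts for the remainder. This proves the claim, and in particular $\|v_0^k-H(1)\|\le e^{-k}$.

The recursion is linear with nonnegative coefficients, so $v_0^k=\sum_{r<K}\omega_rH^{(r)}(0)$ for weights $\omega_r\ge0$ that do not depend on $H$. To bound them, run the recursion on the scalars $v_r^K=D_r$. Each step multiplies $\max_rv_r/D_r$ by at most $\exp(\mu_q\tau_q)\le e$. Hence $\sum_r\omega_rD_r\le e^K$.
\end{proof}

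\subsection{Bounds on the Coefficients}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k_0=\lceil\log(1/\eps)\rceil$ and $k=4k_0$. By \eqref{eq:Kbounds}, $K\ge k_0e^{24C_ta_1}$. Consequently
\[K\ge\max\{e^{24},\ 16C_t,\ 12k_0,\ k+\log a_1\},\qquad\Gamma\le1/\eps\le e^K.\]
The indices $k_0<r\le k$ contribute at most $\log4<2$ to $\sum1/(ra_r)$. Therefore $\sum_{q=k+1}^K1/\mu_q\ge22C_t/\kappa\ge e$. We apply Lemma~\ref{lem:extrapolate} to $G/\Gamma$, with $h=e^{-K}$. By Lemma~\ref{lem:path}, the function
\[\tilde g=\sum_{r<K}\omega_r\,r!\sum_{|T|=r}\sum_bf_{T,b}\,\psi_{T,b}\]
satisfies $\|\tilde g-f\|_2\le\Gamma e^{-k}+\Gamma a_1e^{-K}\le2\Gamma e^{-k}$.

Let $R=2\kappa K\le K^2$. Let $g$ be the part of $\tilde g$ whose boxes lie in the ball $\{y:\sum_{j\in T}|y_j|\le R\}$, including the constant term. Fix $x$ and $T$. The boxes with $\psi_{T,b}(x)\ne0$ all lie in one box that has a corner at $0$ and sides $X_j$, $j\in T$. By \eqref{eq:coef}, their coefficients $f_{T,b}$ have absolute sum at most $A_T(X)\prod_{j\in T}X_j$. None of them is discarded unless $\sum_{j\in T}X_j>R$. Thus
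\[|\tilde g-g|\le e^{-R/\kappa}\sum_{r<K}\omega_r\,r!\sum_{|T|=r}A_T(X)\prod_{j\in T}X_je^{X_j/\kappa},\]
and \eqref{eq:moments} gives
\begin{equation}\label{eq:discard}
\|\tilde g-g\|_2\le\Gamma e^{-R/\kappa}\sum_r\omega_rD_r\le\Gamma e^{-K}.
\end{equation}
Altogether $\|g-f\|_2\le3\Gamma\eps^4\le\eps^3/4$, because $\eps_0\le1/(12\Gamma)$.

When $|T|=r$, the ball has volume $(2R)^r/r!$, and $|\partial_Tf(y_T,0)|\le R^dA_T(\one)$ on it. The coefficients of $g$ therefore have $\ell_1$ norm at most
\begin{equation}\label{eq:l1}
BR^d\sum_r\omega_rI_r(2R)^r=BR^d\sum_r\omega_rD_r\frac{(4K)^r}{r!}\le BR^de^{5K}.
\end{equation}
The inequality $(y/d)^d\le e^{y/e}$ gives $BR^d=\Gamma\,(16K/(5d))^d\le\Gamma e^{2K}\le e^{3K}$. Hence $g\in\cD(e^{8K})$. If $f$ does not depend on $x_j$, then $f_{T,b}=0$ whenever $j\in T$. So level $K$ is adequate.

Finally, $|\cD|\le(2nK^2e^K)^K\le n^Ke^{2K^2}$ and $\eps^{-12}\le e^K$. The number of samples required by Lemma~\ref{lem:main} is at most $512\cdot4e^{32K}\cdot e^K\cdot20K^2\log(n/\delta)\le e^{34K}\log(n/\delta)$.
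\end{proof}

\begin{remark}[Bounded interaction order]
Suppose that $\partial_Ts_i\equiv0$ whenever $|T|>w$, as for polynomial energies or nonparametric pairwise models. Then $G$ has degree at most $w$, and the Taylor weights $\omega_r=1/r!$, $r\le w$, are exact. Take $h=\eps^4/a_1$ and $R=\kappa\log(\eps^{-4}\sum_{r\le w}\kappa^rI_r)$. By the first bounds in \eqref{eq:discard} and \eqref{eq:l1}, products of at most $w$ ramps with cells in $[-R,R]$ are adequate with $\Lambda=BR^d\sum_{r\le w}I_r(2R)^r$. For fixed $d$ and $w$, this gives $\mathrm{poly}(B,C_t,a_w,1/\eps)\log(n/\delta)$ samples and a running time polynomial in all these parameters and $n$.
\end{remark}

\section{Information-Theoretic Lower Bounds}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. All unspecified constants in it are absolute. Both terms of the bound come from the following reduction to testing.

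\begin{lemma}\label{lem:test}
Let $p_0\in\cE_n$, and let $(p_\sigma)$ be a finite family in $\cE_n$ with $p_\sigma\ge p_0/16$. Suppose that each $p_\sigma$ has an edge of strength at least $\eps$ that is absent from $p_0$, and a local score at distance more than $5\eps$ in $L^2(p_0)$ from the corresponding score of $p_0$. If the total variation distance between $p_0^{\otimes M}$ and the average of the $p_\sigma^{\otimes M}$ is less than $1/3$, then neither learning goal can be met on all of $\cE_n$ with probability $2/3$ from $M$ samples.
\end{lemma}
\begin{proof}
Accept $p_0$ if $\hat{\mathcal S}$ is contained in the graph of $p_0$. Alternatively, accept $p_0$ if every $\hat s_i$ is within $\eps$ of the score of $p_0$ in $L^2(p_0)$. Norms in $L^2(p_0)$ are at most four times those in $L^2(p_\sigma)$, so each test is correct whenever the corresponding goal is met. A test with both error probabilities at most $1/3$ forces a total variation distance of at least $1/3$.
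\end{proof}

\subsection{A Sparse Model with Many Separated Modes}

Let $m$ be a multiple of $16$, and put $\alpha=2^{-19}$, $\lambda=\alpha/22$ and $\eta=\lambda/3$.

\begin{lemma}\label{lem:expander}
There is a list of $m/2$ subsets of $[m]$ of size $16$, called checks, such that each index lies in $8$ checks, and every set $S$ with $|S|\le\alpha m$ meets at least $|S|$ checks in exactly one point.
\end{lemma}
\begin{proof}
Take the blocks of $8$ independent uniformly random partitions of $[m]$ into blocks of size $16$. Fix $S$ of size $1\le s\le\alpha m$, and in each partition place its elements one at a time. Given the past, a placement lands in an occupied block with probability at most $15s/(m-s)\le16s/m$. The probability of at least $2s$ such collisions is therefore at most $2^{8s}(16s/m)^{2s}$. With fewer collisions, more than $4s$ blocks meet $S$ exactly once. There are at most $(em/s)^s$ choices of $S$, so the failure probability is at most $\sum_{s\ge1}(e\,2^{16}\alpha)^s=\sum_{s\ge1}(e/8)^s<1$.
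\end{proof}

For $x\in\R^m$ and $v\in\{\pm1\}^m$, define
\[W(x)=\sum_{\text{checks }S}\Big(1-\prod_{j\in S}\sin x_j\Big),\qquad t_v(x)=\frac1{2m}\sum_{j=1}^m(1-v_j\sin x_j),\]
and let $\pi(x)\propto\exp(-\sum_jx_j^2-\beta W(x))$.

\begin{lemma}\label{lem:clusters}
If $\beta$ is a large enough absolute constant, there are a set $\mathcal V\subseteq\{\pm1\}^m$ and disjoint sets $\mathcal C_v\subseteq\R^m$, $v\in\mathcal V$, called clusters, such that:
\begin{enumerate}
\item[(a)] $\pi(\bigcup_v\mathcal C_v)\ge1-e^{-m}$, and $\pi(\mathcal C_v)\le2^{-m/2}$ for every $v$;
\item[(b)] $t_v\le\lambda$ on $\mathcal C_v$;
\item[(c)] for every $x\in\R^m$, at most one $v\in\mathcal V$ has $t_v(x)<11\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
A sign vector violates a check if its product over the check is $-1$. Consider the sign vectors that violate at most $\eta m$ checks. If two of them differ on a set $S$, then at most $2\eta m$ checks meet $S$ in exactly one point. By Lemma~\ref{lem:expander}, either $|S|\le2\eta m$ or $|S|>\alpha m$. Since $4\eta\le\alpha$, being within Hamming distance $2\eta m$ is an equivalence relation on these vectors. Let $\mathcal V$ contain one representative of each class. Distinct representatives satisfy $t_v+t_{v'}>\alpha=22\lambda$ everywhere, which proves (c).

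Ignore the null set on which some $\sin x_j$ vanishes. If $W(x)\le\eta m$, the sign vector of $(\sin x_j)_j$ violates at most $\eta m$ checks, and we put $x$ in $\mathcal C_v$ for the representative $v$ of its class. The term of $W$ for a check $S$ is at least $1-|\sin x_j|$ for each $j\in S$. Summing gives $\sum_j(1-|\sin x_j|)\le2W(x)$. Hence $t_v(x)\le\eta+2\eta=\lambda$, which is (b).

Under the density proportional to $\exp(-\sum_jx_j^2)$, the event that $\sin x_j\ge1-\eta/16$ for all $j$ has probability $q^m$ for a constant $q>0$. On this event $W\le\eta m/2$. Thus $\pi(W>\eta m)\le q^{-m}e^{-\beta\eta m/2}\le e^{-m}$ for large $\beta$.

Finally, the sign vectors that violate no check form a group of order at least $2^{m/2}$. Coordinatewise multiplication by this group preserves $\pi$, $W$ and Hamming distances, so it permutes the clusters. Every element other than the identity has more than $\alpha m$ negative entries, so it fixes no cluster. Each cluster is therefore one of at least $2^{m/2}$ clusters of equal mass.
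\end{proof}

\subsection{Bounds for a Smooth Cutoff}

We next need a function of $t_v$ that is close to $1$ on one cluster and exponentially small on all others. The effective order determines how small it can be made. Put $\ell_0=\lambda/(2e)$.

\begin{lemma}\label{lem:cutoff}
Let $k\ge1$ and $a_1\ge2e/\lambda$, and suppose that $\sum_{k<r\le m}1/(ra_r)\le\ell_0$. There is a smooth $\chi:\R\to[0,1]$ with $\chi(t)\ge1-e^{-3m}$ for $t\le\lambda$ and $\chi(t)\le e^{-3m}$ for $t\ge11\lambda$, such that for all $r\ge0$
\[\max\big\{|\chi^{(r)}(t)|,\ \lambda|\chi^{(r+1)}(t)|\big\}\le e^k\,r!\,I_r\cdot\begin{cases}1&\text{for all }t,\\ e^{-3m}&\text{for }t\ge11\lambda.\end{cases}\]
\end{lemma}
\begin{proof}
Let $\Psi(y)$ be the probability that a centered Gaussian of variance $\lambda^2/(2m)$ exceeds $y$. Then $\Psi(y)\le e^{-my^2/\lambda^2}$ for $y\ge0$. Writing $\Psi(y)$ as a constant times $\int_0^\infty e^{-m(y+u)^2/\lambda^2}du$ shows that $\Psi$ is entire, and that $|\Psi(y+\mathrm iy')|\le e^{my'^2/\lambda^2}\Psi(y)$. Cauchy's estimate on discs of radius $\lambda$ gives
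\begin{equation}\label{eq:cauchy}
|\Psi^{(j)}(y)|\le j!\,\lambda^{-j}e^m\ \text{ for all real }y,\qquad|\Psi^{(j)}(y)|\le j!\,\lambda^{-j}e^{-3m}\ \text{ for }y\ge3\lambda.
\end{equation}
Let $\nu_0=\lambda$, and let $\nu_r=e/(a_r\max\{r,k\})$ for $1\le r\le m$. Then $\sum_{r=0}^m\nu_r\le\lambda+e/a_1+e\ell_0\le2\lambda$. Since $k^j/j!\le e^k$ for every $j$,
\begin{equation}\label{eq:widths}
(\nu_1\cdots\nu_r)^{-1}\le e^{k-r}\,r!\,I_r\qquad\text{for }0\le r\le m.
\end{equation}
Let the $U_r$ be independent and uniform on $[-\nu_r,\nu_r]$, and define
\[\chi(t)=\E\,\Psi(t-6\lambda-U_0-\dots-U_m).\]
The argument of $\Psi$ is at most $-3\lambda$ when $t\le\lambda$, and at least $3\lambda$ when $t\ge11\lambda$. This gives the bounds on the values of $\chi$.

Averaging over $U_r$ turns one derivative into a difference quotient, at the cost of a factor $1/\nu_r$. For $r\le m$, we absorb all $r$ derivatives into $U_1,\dots,U_r$ and use \eqref{eq:widths}. For $r>m$, we absorb $m$ of them and let the rest fall on $\Psi$. Since $1/\lambda\le a_1$, \eqref{eq:cauchy} and \eqref{eq:widths} give
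\[|\chi^{(r)}(t)|\le e^{k-m}m!\,I_m\cdot(r-m)!\,\lambda^{m-r}e^m\le e^k\,r!\,I_r.\]
When $t\ge11\lambda$, all evaluations of $\Psi$ and its derivatives are at points $y\ge3\lambda$, so both cases gain a factor $e^{-3m}$. One further derivative can always be absorbed into $U_0$, at the cost of $1/\lambda$.
\end{proof}

\subsection{Hiding an Edge}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lceil\log(1/\eps)\rceil$ and $\rho=C_1\eps$, where $C_1$ is a large constant. We take $\eps$ small enough that $\rho\le1/2$. For $y\in\R^2$ put
\[\phi_\pm(y)=\log(1\pm\rho\sin y_1\sin y_2).\]
These functions and their partial derivatives of order at most three are $O(\rho)$, and
\begin{equation}\label{eq:phi}
\partial_1\phi_\pm=\frac{\pm\rho\cos y_1\sin y_2}{1\pm\rho\sin y_1\sin y_2},\qquad\partial_1\partial_2\phi_\pm=\frac{\pm\rho\cos y_1\cos y_2}{(1\pm\rho\sin y_1\sin y_2)^2}.
\end{equation}
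Under the density proportional to $e^{-y_1^2-y_2^2}$, both functions in \eqref{eq:phi} have $L^2$ norm at least a constant times $\rho$.

\paragraph{The models.}
Let $m$ be the largest multiple of $16$ with $m\le\min\{n-2,K_{\ell_0}(\eps)-1\}$. We may assume that $m$ exceeds a large constant, since otherwise the exponential term of the theorem is trivial for small $c$. The choice of $m$ lets us apply Lemma~\ref{lem:cutoff}. Split the variables into $x\in\R^m$, $y\in\R^2$ and $n-m-2$ others. Under $p_0$, let $x\sim\pi$, and let every remaining coordinate be independent with density proportional to $e^{-u^2}$. In particular, $y_1$ and $y_2$ are isolated in the graph of $p_0$. For $\sigma\in\{\pm1\}^{\mathcal V}$ define
\[p_\sigma\propto p_0\,e^{V_\sigma},\qquad V_\sigma(x,y)=\sum_{v\in\mathcal V}\chi(t_v(x))\,\phi_{\sigma_v}(y).\]

\paragraph{Membership in $\cE_n$.}
By Lemma~\ref{lem:clusters}(c), Lemma~\ref{lem:cutoff} and $|\mathcal V|\le2^m$, for every $x$ and $r$ we have
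\[\sum_{v\in\mathcal V}\big(|\chi^{(r)}(t_v(x))|+|\chi^{(r+1)}(t_v(x))|\big)=O(e^k\,r!\,I_r).\]
The first and second derivatives of $t_v$ in one variable are at most $1/(2m)$ in absolute value, and its mixed derivatives vanish. Suppose that $T$ contains $r'$ of the $x$-variables. Since $\rho e^k=O(1)$, the chain rule shows that for every variable $i$, whether or not $i\in T$,
\[\sup|\partial_T\partial_iV_\sigma|=O(m^{-r'}\,r'!\,I_{r'}).\]
This derivative vanishes unless $T$ consists of $x$- and $y$-variables. Among such sets of size $r$, only $r'\in\{r-2,r-1,r\}$ occurs, and each value occurs at most $2m^{r'}/r'!$ times. Hence $\sum_{|T|=r}\sup|\partial_T\partial_iV_\sigma|=O(I_r)$.

Each variable lies in $8$ checks, so $\sum_T\sup|\partial_T\partial_iW|\le8\cdot2^{16}$. The Gaussian factor adds a linear function of one variable to each score. Thus $p_0$ and all $p_\sigma$ satisfy Condition~\ref{cond:influence} with $d=1$ and an absolute constant $B$. By Fact~\ref{fact:tail}, applied with exponent $2$ and $P=0$, they satisfy Condition~\ref{cond:tail} with an absolute constant $C_t$. They therefore belong to $\cE_n$ when $C_0$ is large.

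\paragraph{The edge is strong.}
Everywhere $\sum_v\chi(t_v)\le2$, so $|V_\sigma|\le2\log2$ and $p_\sigma\ge p_0/16$. For $x\in\mathcal C_v$, parts (b) and (c) of Lemma~\ref{lem:clusters} give
\begin{equation}\label{eq:select}
\sum_{v'\in\mathcal V}\big|\chi(t_{v'}(x))-\one\{v'=v\}\big|\le2^me^{-3m}\le e^{-m}.
\end{equation}
So on $\mathcal C_v$, the function $V_\sigma$ and its first two derivatives in $y$ agree with those of $\phi_{\sigma_v}$ up to $O(\rho e^{-m})$. By \eqref{eq:phi} and Lemma~\ref{lem:clusters}(a), both $\partial_{y_1}V_\sigma$ and $\partial_{y_1}\partial_{y_2}V_\sigma$ have norm greater than $5\eps$ in $L^2(p_0)$ when $C_1$ is large. The second has norm greater than $\eps$ in $L^2(p_\sigma)$. Hence the score of $y_1$ and the edge $\{y_1,y_2\}$ are as Lemma~\ref{lem:test} requires.

\paragraph{The edge is invisible.}
Let $\bar p_\sigma=p_0\cdot(1+\sigma_v\rho\sin y_1\sin y_2)$ when $x\in\mathcal C_v$, and let $\bar p_\sigma=p_0$ when $x$ lies in no cluster. This is a probability density. By \eqref{eq:select}, Lemma~\ref{lem:clusters}(a) and the bound on $|V_\sigma|$, we have $\int|p_0e^{V_\sigma}-\bar p_\sigma|=O(e^{-m})$. So $p_\sigma$ and $\bar p_\sigma$ are at total variation distance $O(e^{-m})$.

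Now average $\bar p_\sigma^{\otimes M}$ over uniformly random $\sigma$. If no two samples lie in the same cluster, each sign occurs at most once in the product, and the average equals $p_0^{\otimes M}$. Under $p_0^{\otimes M}$, two samples share a cluster with probability at most $M^22^{-m/2}/2$. The total variation distance in Lemma~\ref{lem:test} is therefore at most
\[M^22^{-m/2}/2+O(Me^{-m}).\]
This is less than $1/3$ for $M\le2^{m/4}/2$, which proves the exponential term.

\paragraph{The logarithmic term.}
Now let $p_0\propto\exp(-\sum_{i=1}^nx_i^2)$, and for $1\le\sigma\le\lfloor n/2\rfloor$ let $p_\sigma=p_0\exp(\phi_+(x_{2\sigma-1},x_{2\sigma}))$. These densities lie in $\cE_n$, and by \eqref{eq:phi} their edges and scores are as Lemma~\ref{lem:test} requires. Their likelihood ratios are independent under $p_0$. The $\chi^2$ divergence of the average of the $p_\sigma^{\otimes M}$ from $p_0^{\otimes M}$ is thus at most $((1+\rho^2)^M-1)/\lfloor n/2\rfloor$. A total variation distance of $1/3$ requires this to be at least $4/9$, and so $M\ge c\,\eps^{-2}\log n$.
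\end{proof}

\section{The Learnability Threshold}\label{sec:threshold}

We can now assemble the main theorem and treat the log-concave case.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the series diverges, then $K_{24C_t}(\eps)$ is finite and independent of $n$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give $M^*=\Theta(\log n)$, with polynomial running time. If the series converges, its tail is eventually less than $\ell_0$. Then $K_{\ell_0}(\eps)=\infty$ for all small $\eps$, and Theorem~\ref{thm:lower} gives $M^*\ge ce^{cn}$.

For the matching bound $e^{O(n)}$, let $R\ge1$ be a multiple of $h$, and let $\cD$ contain every $\psi_{T,b}$ with $Q_b\subseteq[-R,R]^T$. For $f=s_i$, let $g=\sum_{\psi_{T,b}\in\cD}f_{T,b}\psi_{T,b}$. By \eqref{eq:expand}, $g(x)$ is the expected value of $f$ at the random rounding of $x$ clipped to $[-R,R]^n$. Hence, by \eqref{eq:moments},
\[\|g-f\|_2\le\Gamma a_1\big(h+\max_j\|(|x_j|-R)_+\|_4\big).\]
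This is at most $\eps^3/4$ for suitable $h$ and $R$ that do not depend on $n$. Also $|f_{T,b}|\le2^nBR^d$ and $|\cD|\le(1+2R/h)^n$. So $\cD$ is adequate with $\Lambda=e^{O(n)}$, and Lemma~\ref{lem:main} applies.

If $(a_r)$ is bounded, \eqref{eq:Kbounds} and Theorem~\ref{thm:upper} give $M^*\le\mathrm{poly}(1/\eps)\log n$. If it is unbounded, take $k=\lceil\log(1/\eps)\rceil$ and $n=\lceil ke^{\ell_0a_k}\rceil$. Then $n\le K_{\ell_0}(\eps)$ by \eqref{eq:Kbounds}, so $M^*\ge ce^{cn}$. Since $n/k\to\infty$ as $\eps\to0$, this is not bounded by $e^{O(k)}\log n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logconcave}]
We use the following consequence of the inequality of \citet{brascamp}. If a probability density has the form $e^{-U}$, where $U:\R^n\to(-\infty,\infty]$ and $U(x)-\frac\gamma2\sum_jx_j^2$ is convex, then every smooth $u$ satisfies $\operatorname{Var}(u)\le\gamma^{-1}\E\sum_j(\partial_ju)^2$ under it.

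Let $f=s_i$, and take $A_{\{j\}}=0$ if $f$ does not depend on $x_j$. Let $J$ contain the $q$ indices with the largest nonzero values of $\|A_{\{j\}}(X)\|_2$, or all of them if there are fewer. By \eqref{eq:moments}, $\sum_{j\notin J}\|A_{\{j\}}(X)\|_2^2\le(\Gamma a_1)^2/q$. Let $z$ be the random rounding of $x_J$, and put $u(z)=\E[f(z,x_{J^c})\mid z]$.

Given $z$, the density of $x$ is proportional to $p(x)\prod_{j\in J}(1-|x_j-z_j|/h)_+$. The extra factor is log-concave, so the variance inequality applies. With norms taken over the pair $(x,z)$, it gives
\[\|f(x)-u(z)\|_2\le\Gamma a_1\big(h+(\gamma q)^{-1/2}\big).\]
Set $u(z)$ to zero wherever $|u(z)|>R$ or $\max_j|z_j|>R$. Since $\|u(z)\|_4\le\Gamma$, this changes $u(z)$ in $L^2$ by at most $\Gamma\big((\Gamma/R)^4+2qe^{-(R-1)/C_t}\big)^{1/4}$.

Let $g(x)=\E[u(z)\mid x]$. By Jensen's inequality, $\|g-f\|_2\le\eps^3/4$ for suitable $h$, $q$ and $R$ that do not depend on $n$ or $p$. By \eqref{eq:expand} applied to $u$, the function $g$ is a combination of $O(1)$ basis functions with $T\subseteq J$ and cells in $[-R-1,R+1]$, whose coefficients are at most $2^qR$ in absolute value. The dictionary of all products of at most $q$ such ramps has size $O(n^q)$ and is adequate with $\Lambda=O(1)$. Lemma~\ref{lem:main} completes the proof.
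\end{proof}

\section{Conclusion}

We have characterized which growth rates of many-body influence allow a general continuous energy to be learned in high dimension. The sample complexity is logarithmic in $n$ under the Denjoy--Carleman condition and exponential otherwise, and score matching succeeds throughout the logarithmic regime. Several questions remain. Our two bounds use different constants $\ell$, so the exact exponent of $1/\eps$ is open even for bounded $(a_r)$. The running time is polynomial in $n$ with an exponent that grows with the effective order, and we do not know the best possible exponent. Our lower bound concerns the whole class $\cE_n$, and particular families inside it, such as networks of a given depth, may admit better rates. Finally, when the series converges, Proposition~\ref{prop:logconcave} and Theorem~\ref{thm:lower} show that the sample complexity passes from logarithmic to exponential as the interactions become stronger. It would be interesting to locate this transition.

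\appendix

\section{Proof of Fact~\ref{fact:tail}}\label{app:tail}

\begin{proof}
Write $P=\sum_k\theta_kx^k$, and define $S_{ij}=(dB)^{-1}\sum_{k:\,k_i,k_j>0}|\theta_k|$. The matrix $S$ is symmetric and nonnegative, and its row sums are at most $1$. Let $\one_T$ be the indicator vector of $T$, and put
\[w=\frac1{2d}\sum_{l\ge0}2^{-l}S^l\one_T.\]
Then $\one_T/(2d)\le w\le\one/d$, $\ \sum_jw_j\le|T|/d$, and $Sw\le2w$.

We shrink the coordinates to $x_j'=e^{-w_j}x_j$. Since $dw_j\le1$ and $d\ge2$, we have $x_j^d-x_j'^d\ge w_jx_j^d$. Also $|F(x')-F(x)|\le B\sum_jw_j|x_j|$. Each monomial of $P$ satisfies
\[|x'^k-x^k|\le d\Big(\sum_{i:k_i>0}w_i\Big)\Big(1+\sum_{j:k_j>0}|x_j|^{d-1}\Big).\]
Summing over $k$ and using $Sw\le2w$ gives $|P(x')-P(x)|\le\sum_jw_j(dB+2d^2B|x_j|^{d-1})$.

Let $Q=6d^2B$. For $y\ge0$ we have $2d^2By^{d-1}+By+dB+1\le\frac Q2\max\{y,1\}^{d-1}\le\frac12(y^d+Q^d)$. The change of variables $x\mapsto x'$ now yields
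\[1=\E\Big[e^{-\sum_jw_j}\,\frac{p(x')}{p(x)}\Big]\ge\E\exp\Big(\frac12\sum_jw_j\,(x_j^d-Q^d)\Big).\]
Hence $\E\exp\big(\sum_{j\in T}x_j^d/(4d)\big)\le\exp\big(Q^d|T|/(2d)\big)$. By Jensen's inequality with the power $Q^{-d}$,
\[\E\exp\Big(\frac1{4d}\sum_{j\in T}(x_j/Q)^d\Big)\le e^{|T|/4}.\]
Since $y\le1+y^d/d$, we conclude that $\E\exp\big(\sum_{j\in T}|x_j|/(4Q)\big)\le e^{|T|/2}\le2^{|T|}$.
\end{proof}

\section{Proof of Fact~\ref{fact:examples}}\label{app:examples}

\begin{proof}
The bounds of Condition~\ref{cond:influence} add over terms, so we treat each kind of term $F$ separately. Let $L\ge1$ bound the width in (i), and the row and column norms in (ii) and (iii).

(i) Let $A_{i,T}$ be the polynomial $\partial_T\partial_iF$ with its coefficients replaced by their absolute values. If $F$ has degree at most $d$, then
\[\sum_{|T|=r}A_{i,T}(\one)\le\sum_k|\theta_k|\,k_i\sum_{|T|=r}\prod_{j\in T}k_j\le L\,d^{r+1}.\]

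(ii) We have $|\tanh z|\le1$ when $|\operatorname{Im}z|\le\pi/4$. Cauchy's estimate therefore gives $|\tanh^{(r)}|\le2^rr!$ on $\R$. Also $\sum_{|T|=r}\prod_{j\in T}|W_{uj}|\le L^r/r!$ for every $u$. Hence
\[\sum_{|T|=r}\sup|\partial_T\partial_iF|\le\sum_u|W_{ui}|\,(2L)^r\le L(2L)^r.\]

(iii) Let $z^0=x$ and $z^l=\tanh(W^lz^{l-1}+b^l)$ for $1\le l\le D$, and let $F=\sum_uz_u^D$. Put $t=(4L)^{-D}$, and define
\[N(f)=\sum_{T\ne\emptyset}t^{|T|}\sup|\partial_Tf|,\qquad\bar N(f)=\sup|f|+N(f).\]
Both are seminorms, and $\bar N(fg)\le\bar N(f)\bar N(g)$ by the Leibniz rule. The chain rule expresses $\partial_T\tanh(f)$ as a sum over the partitions of $T$. Grouping these by their number $r$ of blocks gives
\[N(\tanh f)\le\sum_{r\ge1}2^rr!\,\frac{N(f)^r}{r!}\le4N(f)\qquad\text{when }N(f)\le1/4.\]
Since $N(x_j)=t$, the row bounds give $N(z_u^l)\le(4L)^lt\le1$ by induction on $l$. Thus $\bar N(1-(z_u^l)^2)\le5$ for $l\ge1$.

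The derivative $\partial_iF$ is a sum over the paths from input $i$ to the last layer. Each path contributes the product of its weights times $D$ factors of the form $1-(z_u^l)^2$. By the column bounds, the absolute values of the products of weights sum to at most $L^D$. Hence $\bar N(\partial_iF)\le(5L)^D$, and
\[\sum_{|T|=r}\sup|\partial_T\partial_iF|\le(5L)^D(4L)^{Dr}.\]
In (ii) and (iii), the case $r=0$ bounds the first derivatives.
\end{proof}

\end{document}
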